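# Iterated Radon Points in Convexity Spaces: A Corrected Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Gärtner and Missura [GM] on maximising quasiconcave functions in convexity spaces with finite Radon number $r$. It asserts that if one sample fails to exceed a given level with probability $p$, then $h$ Radon iterations fail with probability at most $(rp)^{2^h}$. We show that this is false in general. A single union bound proves the replacement $\binom r2^{2^h-1}p^{2^h}$. Its constant is optimal for $r\ge3$, and it implies the original inequality for every pair $(r,h)$ for which that inequality is valid. We also recover the depth and mistake bounds of [GM], with better constants, in spaces of finite VC-dimension in which every intersection of convex sets reduces to a countable one. Without the last condition both bounds can fail.

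## 1 Introduction

We give a short analysis of the iterated Radon points algorithm of Clarkson et al. [1996] in convexity spaces. The algorithm puts independent samples on the leaves of an $r$-ary tree of height $h$, gives each inner node a Radon point of its children, and returns the point $\mathcal T_h$ at the root. For a quasiconcave $f$ and a single sample $X$, Theorem 2 of [GM] states that

$$\Pr[f(\mathcal T_h)\le\theta]\le(rp)^{2^h},\qquad p=\Pr[f(X)\le\theta].\tag{1}$$

**Inequality (1) is false, so it cannot be proved as stated.** It is derived by iterating the one-step bound $q\mapsto(rq)^2$, but this iteration gives $r^{2^{h+1}-2}p^{2^h}$. We construct a space with $r=7$ and $p=1/15$ in which the right side of (1) tends to zero and the left side tends to one, however the Radon points are chosen.

After the preliminaries of Section 2, we prove the correct bound in Section 3. A failure at the root forces a failure at every leaf of some binary subtree, so it suffices to count these subtrees. The proof needs neither the distributions at inner nodes nor a recurrence. A matching example shows that (1) is valid exactly when $r\le3$, or $h\le1$, or $(r,h)=(4,2)$.

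The two concluding corollaries of [GM], on depth and on online mistakes, rest on (1) and on a theorem about the measure of intersections. Sections 4 and 6 prove them without either, and double the guaranteed depth. Here we assume finite VC-dimension, as [GM] do, and a countability condition that is weaker than a property used in their argument. All proofs are self-contained, and Section 5 identifies the borrowed ideas.

## 2 Measurable Convexity Spaces

We work in the framework of Kay and Womble [1971].

**Definition 1.** A *measurable convexity space* $(\mathcal X,\mathcal C,\mu)$ consists of a set $\mathcal X$, a family $\mathcal C$ of *convex* subsets, and a measure $\mu$. The family contains $\emptyset$ and $\mathcal X$ and is closed under arbitrary intersections. Convex sets are measurable, and $0<\mu(\mathcal X)<\infty$. The *hull* $\langle S\rangle$ is the smallest convex set containing $S$. A function $f:\mathcal X\to\mathbb R$ is *quasiconcave* if $\{f>\theta\}$ is convex for every $\theta$.

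**Definition 2.** A set $S$ is *shattered* if each of its subsets equals $S\cap C$ for some convex $C$. The *VC-dimension* $v$ is the supremum of the sizes of finite shattered sets.

**Definition 3.** The space is *Lindelöf* if every family of convex sets has a countable subfamily with the same intersection.

Every countable space is Lindelöf: for each point outside the intersection, keep one set that excludes it. So is every space whose convex sets are closed subsets of $\mathbb R^d$. Only the depth and mistake guarantees for the algorithm use this condition.

The argument in [GM] takes for granted that a subfamily of size at most $v$ always suffices. That would imply the Lindelöf property, but in general it is true only for finite families.

**Lemma 1.** *Every finite family of convex sets has a subfamily of size at most $v$ with the same intersection.*

*Proof.* Let $C_1,\dots,C_k$ be a minimal subfamily with the same intersection. For each $i$, some point $x_i$ lies outside $C_i$ and in every other $C_j$. The intersections of subfamilies of $C_1,\dots,C_k$ shatter $\{x_1,\dots,x_k\}$, so $k\le v$. ∎

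## 3 Radon Iterations and Binary Subtrees

**Definition 4.** A *Radon point* of a tuple $(x_1,\dots,x_n)$ is a point of
$$\langle\{x_i:i\in A\}\rangle\cap\langle\{x_i:i\in B\}\rangle$$
for some disjoint index sets $A,B$. The *Radon number* $r$ is the least $n$ such that any $n$ distinct points have a Radon point.

We assume that $r$ is finite. A repeated entry is a Radon point, so every $r$-tuple has one. Moreover,

$$1\le r-1\le v.\tag{2}$$

The first inequality holds because $\langle\emptyset\rangle=\emptyset$. For the second, take a set $S$ of $r-1$ points with no Radon point. Then $\langle Z\rangle\cap S=Z$ for all $Z\subseteq S$, so $S$ is shattered.

Given a probability measure $P$, the **iterated Radon points algorithm** labels the $r^h$ leaves of a perfect $r$-ary tree of height $h$ with independent samples from $P$. It labels each inner node with a Radon point of its children's labels, and outputs the root label $\mathcal T_h$. The Radon points may be chosen in any measurable way, even with knowledge of all the samples. We write

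$$L=2^h,\qquad b=\binom r2 .$$

**Theorem 1.** *Let $(\mathcal X,\mathcal C,P)$ have finite Radon number $r$, let $C$ be convex, and put $p=P(\mathcal X\setminus C)$. Then*

$$\Pr[\mathcal T_h\notin C]\le b^{L-1}p^L.$$

*In particular, $\Pr[f(\mathcal T_h)\le\theta]\le b^{L-1}\Pr[f(X)\le\theta]^L$ for every quasiconcave $f$ and every $\theta$, where $X\sim P$.*

*Proof.* Call a node *bad* if its label is outside $C$. A bad inner node has a bad child in each of its index sets $A$ and $B$, because a hull of points of $C$ stays in $C$. Descending from a bad root and keeping two bad children at each step, we obtain a perfect binary subtree of height $h$ whose $L$ leaves are all bad.

A perfect binary subtree of height $h$ is specified by a pair of children at each of its $L-1$ inner nodes, so there are $b^{L-1}$ of them. Each has only bad leaves with probability $p^L$, and the union bound gives the claim. For $f$, take $C=\{f>\theta\}$. ∎

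The rest of this section shows that the constant cannot be lowered. Let
$$g(q)=1-(1-q)^{r-1}\bigl(1+(r-1)q\bigr)$$
be the probability of at least two successes in $r$ independent trials with success probability $q$.

**Theorem 2.** *Let $r\ge3$ and $0<p<1$. There are a space $(\mathcal X,\mathcal C,P)$ with Radon number $r$, a convex set $G$, and a rule for choosing Radon points such that $q_h=\Pr[\mathcal T_h\notin G]$ satisfies*
$$q_0=p,\qquad q_{h+1}=g(q_h).$$
*For $r\ge5$ this holds for every rule. Furthermore:*

*(a) for fixed $r$ and $h$, the ratio $q_h/(b^{L-1}p^L)$ tends to $1$ as $p\to0$;*

*(b) if $r\ge4$ and $p\ge1/\binom{r-1}2$, then $q_h\to1$ as $h\to\infty$.*

*Proof.* Let $P$ be uniform on $\mathcal X=[0,1]$, and put $D=[0,p)$ and $G=[p,1]$. Call a set convex if it contains all or none of $D$, and contains either all of $G$ or at most $r-3$ points of $G$. These are Borel sets and are closed under intersections. The hull of $S$ is obtained by adding $D$ if $S$ meets $D$, and adding $G$ if $|S\cap G|\ge r-2$.

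We use three facts.

1. *A tuple with at most one entry in $D$ has no Radon point in $D$.* One of the two hulls misses $D$.
2. *A tuple with at most $r-2$ entries in $G$, all distinct, has no Radon point in $G$.* If both hulls meet $G$, then each side has an entry in $G$, and hence at most $r-3$ such entries. Neither hull then gains a point of $G$, so they are disjoint in $G$.
3. *Every $r$-tuple has an entry that is a Radon point.* The tuple has a repeated entry, or two entries in $D$, or $r-1$ distinct entries in $G$. In each case one entry lies in the hull of the others.

By facts 1 and 2, a set of one point of $D$ and $r-2$ points of $G$ has no Radon point. With fact 3, this shows that the Radon number is $r$.

Our rule returns the first entry that is a Radon point. Under this rule, every inner label in $G$ equals the label of a child. For $r\ge5$ the same holds under every rule: the smaller of $A,B$ has at most $\lfloor r/2\rfloor\le r-3$ elements, so its hull gains no point of $G$.

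Thus every label in $G$ is copied from a leaf of the node's own subtree. Almost surely the leaf labels are distinct, and then so are the labels in $G$ of any siblings. By facts 1 and 2, an inner node has its label in $D$ exactly when at least two of its children do. Whether a label is in $D$ therefore depends only on the leaves below it. These events are independent for siblings, which gives the recurrence.

Part (a) follows by induction from $g(q)=bq^2+O(q^3)$.

For (b), let $1/\binom{r-1}2\le q<1$. The binomial series gives
$$(1-q)^{-(r-2)}>1+(r-2)q+\binom{r-1}2q^2\ge1+(r-1)q.$$
Multiplying by $(1-q)^{r-1}$ yields $g(q)>q$. So $q_h$ increases to a fixed point of $g$, which must be $1$. ∎

The indicator function of $G$ is quasiconcave. With $\theta=0$, $r=7$ and $p=1/15$, part (b) is the example of the introduction. Since $1/15<1/(2r)$, the sampling condition proposed in [GM] does not ensure success either.

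**Corollary 1.** *Fix $r\ge2$ and $h\ge0$. Inequality (1) holds for all spaces with Radon number $r$, all $f$ and $\theta$, and all choices of Radon points if and only if $r\le3$, or $h\le1$, or $(r,h)=(4,2)$.*

*Proof.* By Theorems 1 and 2(a), the condition is $b^{L-1}\le r^L$, that is, $\left(\frac{r-1}2\right)^{L-1}\le r$. This is clear for $r\le3$ and for $h\le1$. For $r=4$ we have $(3/2)^3<4<(3/2)^7$. For $r\ge5$ and $h\ge2$ the left side is at least $\left(\frac{r-1}2\right)^3\ge2(r-1)>r$. ∎

Inequality (1) can also fail **in the Euclidean plane**, where $r=4$. Sample uniformly from $[0,1]\times\{1\}$ with probability $p$, and uniformly from $[0,1]\times\{0\}$ otherwise. If at least three children lie on the horizontal axis, choose the median of the first three of them. Otherwise choose any Radon point.

All labels lie in the closed upper halfplane, so a hull of labels meets the axis only in the hull of those on the axis. Hence a tuple with at most two entries on the axis, all distinct, has no Radon point there. By induction, almost surely every label on the axis is copied from a leaf below it, and a node is off the axis exactly when at least two children are. For $f(x,y)=-y$, the event $f(\mathcal T_3)<0$ thus has probability asymptotic to $6^7p^8$, which exceeds $(4p)^8$. So (1) fails for small $p$ and for $\theta<0$ close enough to $0$.

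## 4 Depth and Information Gained

We turn to the online game of [GM]. In round $t$ the adversary fixes a convex set $C_t^*$ and the learner queries $x_t$. If $x_t\notin C_t^*$, the learner makes a *mistake* and is shown a convex set $C_t\supseteq C_t^*$ that excludes $x_t$. Otherwise we put $C_t=\mathcal X$. Let $m_T$ count the mistakes in $T$ rounds. For $0<\epsilon\le\mu(\mathcal X)$, the benchmark is
$$M_T^\epsilon=\min_{C\in\mathcal C,\ \mu(C)\ge\epsilon}\ \max_{x\in C}\ \bigl|\{t\le T:x\notin C_t^*\}\bigr|.$$

**Definition 5.** For $0<\beta<1$, the *beliefs* are the measures $\mu_0=\mu$ and
$$\mu_t(F)=\mu_{t-1}(F\cap C_t)+\beta\mu_{t-1}(F\setminus C_t).$$

**Definition 6.** The *depth* of $x$ is $d_\mu(x)=\inf\{\mu(\mathcal X\setminus C):C\in\mathcal C,\ x\notin C\}$.

In [GM], the tree bound is applied to the whole set of deep points. With the corrected constant, that route guarantees only a depth of order $1/(r^2v)$. We instead apply it to the individual convex sets that cut out the deep points. The factor $v$ is then paid once, and is not raised to the power $L$.

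**Theorem 3.** *Let $(\mathcal X,\mathcal C,P)$ be a Lindelöf space with probability measure $P$, Radon number $r$ and finite VC-dimension $v$. For every $\gamma>0$,*
$$\Pr[d_P(\mathcal T_h)<\gamma]\le v\,b^{L-1}\gamma^L.$$

*Proof.* The points of depth at least $\gamma$ form the intersection of all convex $K$ with $P(\mathcal X\setminus K)<\gamma$. Choose a sequence $K_1,K_2,\dots$ of such sets with the same intersection. By Lemma 1, $K_1\cap\dots\cap K_n$ is the intersection of at most $v$ of them. By Theorem 1, $\mathcal T_h$ misses it with probability at most $v\,b^{L-1}\gamma^L$. Let $n\to\infty$. ∎

The next statement is Theorem 3 of [GM], which is unaffected by the error. We include the usual weight argument.

**Theorem 4.** *Let $0<\gamma<1$. If $d_{\mu_{t-1}}(x_t)\ge\gamma\mu_{t-1}(\mathcal X)$ for all $t\le T$, then*
$$m_T\le\frac{M_T^\epsilon\ln(1/\beta)+\ln(\mu(\mathcal X)/\epsilon)}{\ln\bigl(1/(1-\gamma+\beta\gamma)\bigr)}.$$

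*Proof.* On a mistake, at least a $\gamma$-fraction of the belief is multiplied by $\beta$. Each point of a set attaining $M_T^\epsilon$ has its weight multiplied by $\beta$ at most $M_T^\epsilon$ times, since $C_t\supseteq C_t^*$. Hence
$$\epsilon\,\beta^{M_T^\epsilon}\le\mu_T(\mathcal X)\le(1-\gamma+\beta\gamma)^{m_T}\mu(\mathcal X).$$
Taking logarithms gives the claim. ∎

## 5 Related Work

The closest earlier analysis is that of Clarkson et al. [1996] in $\mathbb R^d$. They observed that a halfspace containing a Radon point contains two of its inputs, which leads to the recurrence $q_{h+1}\le bq_h^2$. Solving it gives the bound of Theorem 1, so we do not claim that expression as new. Their argument is already short. Counting subtrees simplifies it only modestly, by confining all probability to the leaves and removing the recurrence. Treating one set at a time before taking a union bound, as in Theorem 3, is also their strategy for halfspaces.

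Har-Peled and Jones [2021] analyse a variant of the algorithm by a random walk. Da Fonseca and Dutta [2026] analyse a layered variant by tracing bad points back to pairs of bad inputs. Our count is close to this in spirit, and is an instance of the standard witness tree technique. Studying a recursive formula through its fixed points, as in Theorem 2(b), is familiar from Valiant [1984].

Inequality (1) reappears for convex functions on Euclidean spaces as Theorem 3 of Kamp et al. [2017]. That statement leaves the choice of Radon point open, so the planar example applies to it. We know of no earlier correction of either statement.

Lemma 1 is the finite case of a characterisation stated in [GM]. Cho et al. [2026] prove it by the same argument and note that finiteness matters in their equivalences. The proof of Theorem 4 is the weighted majority argument of Littlestone and Warmuth [1994]. The ordinal example below adapts a classical pathology of VC theory; see Blumer et al. [1989] and Ben-David [2015].

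## 6 Conclusion

Counting binary subtrees gives the correct form of (1). Although the constant is larger than claimed, the two applications in [GM] hold in Lindelöf spaces, even with $rv$ in place of their $2rv$. As there, $L=2^h$. Note that $L$ counts the leaves of a binary subtree, while the algorithm draws $r^h$ samples.

**Corollary 2.** *In a Lindelöf space with probability measure $P$, Radon number $r$ and finite VC-dimension $v$, the point $\mathcal T_h$ has depth at least $1/(rv)$ with probability at least $1-2^{-L}$.*

*Proof.* For $\gamma=1/(rv)$, the bound of Theorem 3 equals $\frac1r\left(\frac{r-1}{2v}\right)^{L-1}$. By (2), this is at most $2^{-L}$. ∎

**Corollary 3.** *Let $(\mathcal X,\mathcal C,\mu)$ be a Lindelöf space with Radon number $r$ and finite VC-dimension $v$. Suppose that each $x_t$ is computed by the iterated Radon points algorithm from fresh samples of $\mu_{t-1}/\mu_{t-1}(\mathcal X)$, with $2^h\ge l+\log_2T$. Then, with probability at least $1-2^{-l}$,*
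$$m_T\le\frac{M_T^\epsilon\ln(1/\beta)+\ln(\mu(\mathcal X)/\epsilon)}{\ln\bigl(rv/(rv-1+\beta)\bigr)}.$$

*Proof.* Put $\gamma=1/(rv)$. By Corollary 2, conditionally on the past, each query violates the hypothesis of Theorem 4 with probability at most $2^{-L}\le2^{-l}/T$. Take a union bound over the rounds. ∎

The Lindelöf assumption cannot simply be dropped, even with the constants of [GM]. Let $\mathcal X=[0,\omega_1]$, where $\omega_1$ is the first uncountable ordinal. Let the convex sets be $\emptyset$ and the tails $[\alpha,\omega_1]$. Then $r=2$ and $v=1$, and we may take the larger of two points as their Radon point.

Put $l=1$, $T=2^{L-1}$ and $\epsilon=1/(4LT)$. On the σ-algebra of countable and co-countable sets, let $\nu$ be $0$ on the former and $1$ on the latter, and put $\mu=(1-\epsilon)\nu+\epsilon\delta_{\omega_1}$. The adversary always chooses $C_t^*=\{\omega_1\}$, so $M_T^\epsilon=0$. It answers a mistake with $C_t=[x_t+1,\omega_1]$. This set has a null complement, so the belief never changes.

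With probability at least $3/4$, none of the $LT$ samples equals $\omega_1$. Then every query has depth zero and $m_T=T$. The corollaries of [GM] would instead give positive depth, and $m_T=O(\log T)$ for fixed $\beta$, each with probability at least $1/2$. Both therefore fail here for large $h$.

## References

S. Ben-David. 2 notes on classes with Vapnik–Chervonenkis dimension 1. arXiv:1507.05307, 2015.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

M. Cho, A. F. Holmsen, A. Jung, and H. Liu. Strong invariants and Tverberg numbers in convexity spaces. arXiv:2607.29403, 2026.

K. L. Clarkson, D. Eppstein, G. L. Miller, C. Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. *International Journal of Computational Geometry & Applications*, 6, 1996.

G. D. da Fonseca and K. Dutta. Centerpoints with few Radon points. arXiv:2611.32911, 2026.

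[GM] T. Gärtner and O. Missura. Online optimisation in convexity spaces.

S. Har-Peled and M. Jones. Journey to the center of the point set. *ACM Transactions on Algorithms*, 17, 2021.

M. Kamp, M. Boley, O. Missura, and T. Gärtner. Effective parallelisation for machine learning. In *NIPS*, 2017. arXiv:1810.03530.

D. C. Kay and E. W. Womble. Axiomatic convexity theory and relationships between the Carathéodory, Helly, and Radon numbers. *Pacific Journal of Mathematics*, 38, 1971.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.
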